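# Positive Unbiased Likelihood Estimation for Partially Observed Lévy-Process Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partially observed stochastic differential equations driven by a Lévy process with bounded jumps, no Brownian part and Blumenthal–Getoor index $\Gamma\in(0,2)$. If $\Gamma<1$ we also assume that there is no drift. The coefficient is bounded and Lipschitz, and the observation densities are Lipschitz and bounded away from zero and infinity. As in the method of Ruzayqat and Jasra, the Lévy measure is available only through truncation thresholds, compensators and a jump sampler. Let $a\ge1$ and $1<q\le\infty$. We prove that unbiased likelihood estimators with output in $L^q$ and cost in $L^a$ exist throughout this class if and only if $a\Gamma(1-1/q)<1$. When they exist, they can be taken strictly positive. In particular, for every $\Gamma<2$ there is a pseudo-marginal algorithm with no discretization bias, weights of finite variance and finite expected cost per iteration. Exact posterior sampling of the parameter in finite expected time is possible throughout the class precisely when $\Gamma<1$. The dimension and the number of observations are fixed.

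## 1. Introduction

Stochastic differential equations (SDEs) driven by Lévy processes are a common model for signals with jumps. If the jumps have infinite activity, a simulation must approximate the small ones, and this biases the likelihood. Ruzayqat and Jasra [20], building on [4], remove the bias from Bayesian inference. They run a Markov chain for a coarse model and reweight its output with randomized level differences [16, 19].

Their construction has two limitations. The resulting likelihood estimate can be negative, so it cannot drive a pseudo-marginal chain [1]. Also, for a truncated stable process of index $\Gamma$, their second-moment bound at level $l$ decays no faster than $2^{-l(2-\Gamma)/\Gamma}$ with a fixed number of particles, while the cost is of order $2^l$. This gives finite variance together with finite expected cost only for $\Gamma<1$.

In this article we determine how much can be achieved from the same information about the Lévy measure. We assume bounded jumps, no Brownian part, the boundedness and Lipschitz conditions of Assumption 2.1, and no drift if $\Gamma<1$. An unbiased estimator with output in $L^q$ and cost in $L^a$ then exists for every model of index $\Gamma$ if and only if
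$$a\,\Gamma\,(1-1/q)<1. \tag{1.1}$$
Theorem 6.1 gives a strictly positive estimator under (1.1). Theorem 6.2 shows that no algorithm, even a signed one, succeeds on all models when (1.1) fails. This includes the case of equality, and it remains true if any fixed number of truncated moments of the Lévy measure is supplied. Thus, at finite expected cost:

- a positive estimator with finite variance exists for every $\Gamma<2$;
- for $\Gamma>1$, the moments that can be guaranteed are exactly those of order below $\Gamma/(\Gamma-1)$;
- a bounded estimator, or an exact posterior draw of the parameter, can be guaranteed exactly when $\Gamma<1$.

The multilevel method used in [20] is due to Dereich and Heidenreich [7]. For $\Gamma\ge1$, Dereich [6] improved its error exponent to $(4-\Gamma)/(6\Gamma)$ by a Gaussian correction. These two papers treat path-dependent functionals, which we do not. Their bounds, like those of [3, 17], fall short of the Monte Carlo exponent $1/2$ when $\Gamma>1$. Replacing the small jumps by a finite measure with matching moments is the idea of [13, 21], where the moments are known and the coefficients are smooth. Here the moments must be sampled and the coefficient is only Lipschitz. Exact inference for jump-diffusions of finite activity is developed in [10].

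Jacob and Thiery [12] showed that general signed estimators cannot be converted into non-negative ones. Lee, Doucet and Łatuszyński [15, Appendix C] gave a conversion for bounded estimators whose mean has a known positive lower bound. The randomized corrections of [20] are unbounded in general. Our main step is to construct level differences that are small almost surely. To do so we combine multilevel splitting [9] with the Bernoulli factory of Nacu and Peres [18]. The lower bound develops another idea of [18, Propositions 22–23]: moments of the running time force the estimated function to be smooth. We know of no earlier form of either direction of (1.1).

Section 2 describes the model and the cost, and Section 3 defines the approximations. Section 4 constructs the bounded level differences, which Section 5 assembles into an estimator. The two theorems are stated and proved in Section 6.

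## 2. Partially Observed Lévy-Process Model

### 2.1 Notations

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $[x]$ for the unit mass at $x$. The letters $\beta,\gamma$ denote multi-indices. We set $\Delta_l=2^{-l}$ and $1/\infty=0$.

### 2.2 Model

Let $X$ be an $r$-dimensional Lévy process, and let $Y$ solve
$$dY_t=f_\theta(Y_{t-})\,dX_t,\qquad Y_0=y_0\in\mathbb R^d .$$
The observation at time $i\in\{1,\dots,n\}$ has density $G_i^{(\theta)}(Y_i)$ at the observed value. The likelihood is
$$\mathcal L(\theta)=\mathbb E\Big[\prod_{i=1}^nG_i^{(\theta)}(Y_i)\Big].$$
Given a prior $\overline\Pi$, the posterior of $\theta$ is proportional to $\mathcal L(\theta)\overline\Pi(d\theta)$.

**Assumption 2.1.** There is a known $K\ge1$ such that, for all $\theta$ and $i$, the functions $f_\theta$ and $G_i^{(\theta)}$ are $K$-Lipschitz, $|f_\theta|\le K$, and $K^{-1}\le G_i^{(\theta)}\le K$.

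These conditions are among those of [20].

### 2.3 Lévy Processes and Algorithms

Throughout, $X$ has no Brownian part, its Lévy measure $\nu$ is carried by $\{|x|\le1\}$, and $b=\mathbb EX_1$. Its Blumenthal–Getoor index is
$$\Gamma=\inf\Big\{p>0:\int|x|^p\,\nu(dx)<\infty\Big\}.$$
As in [20], we assume there are thresholds $\delta_0>\delta_1>\cdots$ with $\nu(|x|\ge\delta_l)=2^l$. Let $\nu^l$ be the restriction of $\nu$ to $\{|x|\ge\delta_l\}$, and put
$$\mu^l=2^{-l}\nu^l,\qquad F_0^l=\int x\,\nu^l(dx).$$

**Assumption 2.2.** For a known $\alpha\in(0,2)$, we have $|b|\le K$ and
$$\delta_l+\Delta_l|b-F_0^l|\le K\Delta_l^{1/\alpha}\quad\text{for all }l\ge0.$$

If $\Gamma\ge1$, this holds for every $\alpha\in(\Gamma,2)$ with a suitable $K$. Indeed, $2^l\delta_l^\alpha\le\int|x|^\alpha d\nu$ and $|F_0^l|\le1+\sum_{j<l}2^j\delta_j$. The same is true if $\Gamma<1$ and there is no drift, meaning that $b=\int x\,d\nu$. In that case one uses $|b-F_0^l|\le\sum_{j\ge l}2^j\delta_j$.

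An *algorithm* is a randomized procedure that halts almost surely. It may adaptively evaluate $f_\theta$ and $G_i^{(\theta)}$, read $b$, $\delta_l$ and $F_0^l$, and draw from any $\mu^l$. Its cost $\mathsf C$ counts one unit for each of these actions. It also counts one unit for each real arithmetic operation, comparison, rounding, elementary function, and uniform or Poisson variate. Unit cost for Poisson variates is also used in [17]. The lower bound charges only for the number $\mathsf N$ of draws from the measures $\mu^l$.

## 3. Numerical Approximations

In Sections 3–5, Assumptions 2.1 and 2.2 hold and $\theta$ is suppressed. Fix $\eta\in(0,1/\alpha)$. Put $J=\lceil2/(2-\alpha)\rceil$, and choose an integer $k\ge2$ with $(k+1)(1/\alpha-\eta)\ge J$. For $l\ge1$ set
$$h_l=2^{-l/\alpha},\qquad s_l=2^{-\eta l}.$$
We write $h,s,\Delta$ for $h_l,s_l,\Delta_l$. Constants $C$ depend only on $K,\alpha,\eta,n,d,r$ and on the order of any moment under discussion. We have
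$$h\le s,\qquad l^2h\le Cs,\qquad 2^{Jl}h^{k+1}\le s^{k+1},\qquad 2^{Jl}h_{Jl}^2\le h^2. \tag{3.1}$$

The process $(Y_{t\wedge1},\dots,Y_{t\wedge n})$ solves an SDE of the same form in $\mathbb R^{nd}$. Its coefficient is bounded and Lipschitz, and changes only at integer times. All our grids contain the integers, so we suppress this time dependence and call the enlarged process and coefficient $Y$ and $f$. Then $\mathcal L=\mathbb E\psi(Y_n)$, where $\psi$ is $C$-Lipschitz with values in $[K^{-n},K^n]$.

### 3.1 Smoothing the Coefficients

Let $\chi$ be the tensor-product B-spline of degree $k+2$. It is non-negative, compactly supported and $C^{k+1}$, and its integer translates sum to one. For $g\in\{f,\psi\}$ put
$$g_l(y)=\sum_{z\in\mathbb Z^{nd}}g(sz)\,\chi(y/s-z).$$
Subtracting the value of $g$ at the point of evaluation from each coefficient gives
$$|g_l-g|\le Cs,\qquad|\partial^\beta g_l|\le Cs^{1-|\beta|}\quad(1\le|\beta|\le k+1). \tag{3.2}$$
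These functions and derivatives can be evaluated at cost $C$. Moreover $|f_l|\le C$ and $K^{-n}\le\psi_l\le K^n$.

### 3.2 An Empirical Approximation to the Small Jumps

Call $\nu_j=\nu^j-\nu^{j-1}$ *shell $j$*. It has mass $2^{j-1}$ and is carried by $\{|x|\le Kh_{j-1}\}$. Its normalization can be sampled by rejection from $\mu^j$, with acceptance probability $1/2$. With independent points $x_{j,i}$ from shell $j$, and the standard basis $e_1,\dots,e_r$, define
$$\widehat\nu_l=\sum_{i=1}^r[he_i]+\sum_{j=l+1}^{Jl}2^{j-1-l}\sum_{i=1}^{2^l}[x_{j,i}].$$

We reduce the number of atoms by a randomized Carathéodory procedure, which is the flight phase of the cube method [8]. Suppose that a measure $\rho$ has more than $\binom{r+k}k$ atoms. On $\binom{r+k}k+1$ of them, find a non-zero signed measure $\omega$ that annihilates all polynomials of degree at most $k$. It has atoms of both signs. Let $t_\pm>0$ be maximal with $\rho\pm t_\pm\omega\ge0$, and move to $\rho\pm t_\pm\omega$ with probability $t_\mp/(t_++t_-)$. This removes an atom.

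Iteration gives a measure $\mathrm{Red}(\rho)$ with at most $C$ atoms, at a cost linear in the original number of atoms. It has mean $\rho$, and its moments up to degree $k$ equal those of $\rho$.

Put $\rho_l=\mathrm{Red}(\widehat\nu_l)$. This measure is carried by $\{|x|\le Kh\}$. Since $\sum_{j>m}2^jh_j^2\le C2^mh_m^2$, every realization satisfies
$$\rho_l(\mathbb R^r)\le C2^{Jl},\qquad\int|x|^2\,d\rho_l\le Ch^2/\Delta,\qquad\int xx^\top d\rho_l\ge h^2I. \tag{3.3}$$
Note that $h^2/\Delta\le1$, and that this ratio tends to zero.

### 3.3 An Euler Scheme

Given $\rho_l$ and $\rho_{l+1}$, define
$$\rho^t=t\rho_l+(1-t)(\nu_{l+1}+\rho_{l+1}),\qquad0\le t\le1.$$
For $\rho=\rho^t$, take as driver the drift $b$ plus independent compensated compound Poisson processes with Lévy measures $\nu^l$ and $\rho$. The grid $0=T_0<\dots<T_N=n$ consists of the multiples of $\Delta$ and the jump times of the $\nu^l$ component. Let $\tau_i=T_i-T_{i-1}$, and let $\xi_i$ be the increment of the driver over $(T_{i-1},T_i]$. Define
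$$y_i=y_{i-1}+f_l(y_{i-1})\xi_i,\qquad U_l(\rho)=\mathbb E[\psi_l(y_N)\mid\rho],\qquad\mathcal L_l=\mathbb EU_l(\rho_l).$$

To simulate a step, first draw its duration. Then draw one Poisson count for each atom, one count of mean at most one for the $\nu_{l+1}$ component, and the required jump sizes. Let $\zeta_i$ be the largest value of $|\mathsf P-\lambda|/(1+\sqrt\lambda)$ over the counts in step $i$, where $\lambda$ denotes the mean of the count $\mathsf P$. By (3.3), each atom $x$ has $|x|(1+\sqrt\lambda)\le Ch$. With Assumption 2.2, this gives
$$|\xi_i|\le\mathbb I\{T_i\text{ is a }\nu^l\text{ jump time}\}+Ch(1+\zeta_i). \tag{3.4}$$
Since $N-n2^l$ is Poisson with mean $n2^l$, we have
$$\sup_l\mathbb Ee^{c\Delta N}<\infty\quad\text{for every }c>0. \tag{3.5}$$

We use the following consequence of Kunita's inequality [2, Theorem 4.4.23]. Suppose that a Lévy process $X'$ has jumps, mean per unit time and variance per unit time bounded by $C$. Then, for predictable $H$, $p\ge2$ and $u\le n$,
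$$\mathbb E\sup_{v\le u}\Big|\int_0^vH\,dX'\Big|^p\le C\,\mathbb E\int_0^u|H_v|^p\,dv. \tag{3.6}$$
This applies to all our drivers.

Let $X^\circ$ be the driver with its $\nu^l$ jumps deleted and their compensator retained. Let $\Omega$ be its largest oscillation on a cell $[j\Delta,(j+1)\Delta]\subset[0,n]$. Inequality (3.6) applies to $u\mapsto X^\circ_{u\Delta}/h$. Summing over cells gives $\|\Omega\|_p\le Ch2^{l/p}$, and taking $p$ large yields
$$\|\Omega\|_4\le Cs. \tag{3.7}$$

**Lemma 3.1.** *We have $\mathcal L_l\to\mathcal L$.*

*Proof.* Condition on $\rho_l$, and give the driver the same $\nu^l$ component as $X$. Their difference is a Lévy martingale with variance at most $Ch^2/\Delta$ per unit time. Let $Y^l$ be the continuous-time Euler scheme. Between grid points, it is within $C\Omega$ of its last grid value. By (3.2), (3.6) and (3.7),
$$\mathbb E|Y_u-Y_u^l|^2\le C\int_0^u\mathbb E|Y_v-Y_v^l|^2\,dv+C(s^2+h^2/\Delta).$$
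Gronwall's lemma and (3.2) for $\psi$ complete the proof. ∎

## 4. Bounded Level Difference Estimation

We estimate separately the two terms of
$$\mathcal L_{l+1}-\mathcal L_l=\mathbb E\big[U_{l+1}(\rho_{l+1})-U_l(\rho^0)\big]+\mathbb E\big[U_l(\rho^0)-U_l(\rho^1)\big]. \tag{4.1}$$
The first changes the grid and the smoothing. The second changes the Lévy measure. We begin with a general method for obtaining almost sure bounds.

### 4.1 Splitting with a Bernoulli Factory

**Definition 4.1.** A *scored simulation* is a Markov chain $z_0,\dots,z_N$ of memory states that halts almost surely with an output $D=D(z_N)$. It comes with a computable score $V>0$ satisfying $V(z_0)=1$. It is *stable* with constant $C_0$ if the following hold from every reachable state $z$.

- **(S1)** One step multiplies the score by at most $C_0$.
- **(S2)** $\mathbb E_z[V(z_{\mathsf T})^2]\le C_0V(z)^2$ for every stopping time $\mathsf T\le N$.

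We may take $C_0$ to be a power of two. Put $\Lambda=8C_0^2$ and $A=2C_0\Lambda$. A *run from $z$* continues the chain until its score exceeds $\Lambda V(z)$, in which case it *escapes*, or until it halts without having done so. By (S2), the escape probability $p(z)$ satisfies $Ap(z)\le1/4$.

Nacu and Peres [18, Theorem 1] construct a coin of bias $2p$ from tosses of a coin of unknown bias $p\in[0,1/4]$. The number of tosses has exponential tails, uniformly in $p$. With the implementation in [14], the arithmetic is polynomial in that number.

Since $A$ is a power of two, composition gives an $Ap$-coin whenever $Ap\le1/4$, and each moment of its work is bounded uniformly in $p$. This factory cannot return heads after seeing only tails, because it never returns heads when $p=0$.

> **Algorithm 1: Bounded version of a stable simulation**
>
> 1. Generate $z^0=z_0$ and set $j=0$.
> 2. Make a run from $z^j$. Set $D^j=0$ if it escapes, and otherwise let $D^j$ be its output.
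> 3. Use further independent runs from $z^j$ as coin tosses, with escape as heads, to generate an $Ap(z^j)$-coin.
> 4. If that coin shows heads, let $z^{j+1}$ be the final state of the first escaping run in Step 3. Increase $j$ and return to Step 2.
> 5. Otherwise return $D^*=\sum_{i\le j}A^{-i}D^i$.

**Lemma 4.1.** *Suppose that the simulation is stable and that $|D|\le\epsilon V(z_N)$. Then*
$$\mathbb ED^*=\mathbb ED,\qquad|D^*|\le16C_0^2\epsilon\quad\text{almost surely}.$$
*Let $a\ge1$. Suppose that generating $z_0$, and copying any reachable state and running it to the end, each have cost of $L^a$ norm at most $c$, where $c\ge1$. Then the cost of Algorithm 1 has $L^a$ norm at most $C(C_0,a)\,c$.*

*Proof.* By (S1), $V(z^j)\le(C_0\Lambda)^j$. Hence $A^{-j}|D^j|\le\epsilon\Lambda2^{-j}$, which proves the almost sure bound.

Given the sequence of coin tosses, the final state of an escaping run has its law conditional on escape. Step 4 therefore moves according to $A$ times the sub-probability kernel of an escaping run.

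Now divide one uninterrupted simulation into successive runs. By induction, the law of $z^j$ on the event that stage $j$ is reached equals $A^j$ times the sub-probability law of the state at the $j$th escape. Setting $D^j=0$ for stages not reached, we get
$$\mathbb E[A^{-j}D^j]=\mathbb E[D;\ \text{exactly }j\text{ escapes occur}].$$
The number of escapes is finite, and $D$ is integrable by (S2). Summing over $j$ proves unbiasedness.

Each stage is followed by another with conditional probability at most $1/4$. The total number $R$ of runs and the arithmetic of the factories therefore have bounded moments of every order. By Minkowski's inequality, the cost of the runs has $L^a$ norm at most $c\sum_{m\ge1}\mathbb P(R\ge m)^{1/a}\le C(C_0,a)\,c$. ∎

Unbounded Poisson counts could violate (S1). We handle them with a defensive mixture [11]. For a count of mean $\lambda$, put $\vartheta=(1+\sqrt\lambda)^{-1}$ and sample instead from
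$$(1-\Delta)\,\mathrm{Poi}(\lambda)+\tfrac\Delta2\,\mathrm{Poi}(\lambda e^{\vartheta})+\tfrac\Delta2\,\mathrm{Poi}(\lambda e^{-\vartheta}). \tag{4.2}$$
Let $w_i$ be the product of the importance weights up to step $i$.

**Lemma 4.2.** *Consider a simulation with integrable output $D$ whose steps are those of Section 3.3, at level $l$ or $l+1$. Let $W_i\ge1$ be a computable function of its state, with $W_0=1$. Suppose that, from every reachable state $z$,*
$$W_i\le CW_{i-1}(1+lh\zeta_i/s)^{k+1},\qquad\mathbb E_z\max_iW_i^4\le CW(z)^4. \tag{4.3}$$
*If the counts are drawn from (4.2), then the score $w_iW_i$ is stable with constant $C$, and $w_ND$ has the original mean of $D$.*

*Proof.* The density of $\mathrm{Poi}(\lambda e^{\pm\vartheta})$ relative to $\mathrm{Poi}(\lambda)$ at $\mathsf P$ is
$$\exp\big\{\pm\vartheta(\mathsf P-\lambda)-\lambda(e^{\pm\vartheta}-1\mp\vartheta)\big\}\ge e^{\pm\vartheta(\mathsf P-\lambda)-1}.$$
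Each weight is thus at most $\min\{(1-\Delta)^{-1},\,2e\Delta^{-1}e^{-\vartheta|\mathsf P-\lambda|}\}$. A step has at most $C$ counts, so
$$w_i/w_{i-1}\le\min\{e^{C\Delta},\,C2^le^{-\zeta_i}\}.$$
If $\zeta_i\le2l$, then (S1) follows from $l^2h\le Cs$. Otherwise it follows from $2^le^{-\zeta_i}\le e^{-\zeta_i/2}$.

Write $\widetilde{\mathbb E}$ for expectation under the new law. Changing measure, and then using Cauchy–Schwarz, (3.5) and (4.3), gives
$$\widetilde{\mathbb E}_z[w_{\mathsf T}^2W_{\mathsf T}^2]\le w(z)^2\,\mathbb E_z\big[e^{C\Delta N}\max_iW_i^2\big]\le Cw(z)^2W(z)^2.$$
Here $N$ counts the remaining steps. This proves (S2). The statement about the mean is the importance sampling identity. ∎

Under (4.2) the law of the grid is unchanged, and the $\nu_{l+1}$ count is a mixture of Poisson laws with means at most $e$. From any state, the remaining cost of a path therefore has $L^a$ norm at most $C2^l$.

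### 4.2 Changing the Grid

**Lemma 4.3.** *The first term of (4.1) is the mean output of a simulation that is stable with constant $C$ and satisfies $|D|\le CsV(z_N)$.*

*Proof.* Include $\rho_{l+1}$ in the initial state. Since $\nu^{l+1}+\rho_{l+1}=\nu^l+\rho^0$, both schemes can use the same driver. Their grids are then nested. Simulate them along the fine grid, and take as output the difference of the terminal values of $\psi_{l+1}$ and $\psi_l$.

Let $E_i$ be the difference of the two continuous-time Euler schemes at the fine time $T_i$. Let $\Xi_i$ be the increment of the driver since the last coarse grid point, so that $\Xi_i=0$ at coarse grid points. Put
$$W_i=1+(|E_i|+|\Xi_i|)/s.$$
By (3.2), the output is at most $CsW_N$ in absolute value, and
$$E_i=E_{i-1}+H_i\xi_i,\qquad|H_i|\le CsW_{i-1},$$
where $H_i$ is known at time $T_{i-1}$. A $\nu^l$ jump resets $\Xi$. Hence (3.4) gives $|\Xi_i|\le|\Xi_{i-1}|+Ch(1+\zeta_i)$, and the first condition in (4.3) follows.

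Start from a state with values $E$ and $\Xi$. All later values satisfy $|\Xi_i|\le|\Xi|+\Omega$, where $\Omega$ refers to the future path and obeys (3.7). Inequality (3.6) and Gronwall's lemma give
$$\mathbb E_z\max_i|E_i|^4\le C(|E|+|\Xi|+s)^4.$$
This proves the second condition in (4.3). Apply Lemma 4.2. ∎

### 4.3 Changing the Lévy Measure

We first couple the empirical measures. Write $B=(\int xx^\top d\rho_l)^{1/2}$, so that $B\ge hI$.

**Lemma 4.4.** *There is a simulation, stable with constant $C$ and with final score $V'\ge1$, that produces $\rho_l$ and $\rho_{l+1}$ with their correct marginal laws. It also produces a signed measure $\sigma$ with at most $C$ atoms, all in $\{|x|\le Kh\}$, such that*
$$\mathbb E[\sigma\mid\rho_l,\rho_{l+1}]=\rho^0-\rho^1,\qquad|\sigma|(\mathbb R^r)\le C2^{Jl},\qquad\int|x|^2\,d|\sigma|\le Ch^2/\Delta, \tag{4.4}$$
$$\Big|B^{-1}\int x\,x^\gamma\,\sigma(dx)\Big|\le CV'h^{|\gamma|}\qquad(1\le|\gamma|\le k-1). \tag{4.5}$$

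*Proof.* The initial state contains $2^{l+1}$ independent points from each of the shells $l+1,\dots,J(l+1)$. Those in shells $j\ge l+2$ define $\widehat\nu_{l+1}$.

Within each shell $j\le Jl$, group the points into pairs, and list all these pairs as $(x_m,x_m')$. Step $m$ draws a fair sign $\varepsilon_m$ that selects one member of pair $m$. The selected points define $\widehat\nu_l$. The unselected points of shell $l+1$, with unit weights, define a measure $\check\nu$. It has mean $\nu_{l+1}$ and is independent of $(\widehat\nu_l,\widehat\nu_{l+1})$.

A last step reduces the three measures independently and sets
$$\sigma=\mathrm{Red}(\check\nu)+\rho_{l+1}-\rho_l.$$
This gives (4.4).

Up to degree $k$, the moments of $\sigma$ are those of
$$\check\nu+\widehat\nu_{l+1}-\widehat\nu_l=\sum_m\varepsilon_mc_m([x_m]-[x_m'])+\sigma^\circ.$$
Here $c_m=1$ in shell $l+1$, and $c_m=2^{j-l-2}$ in shell $j\ge l+2$. The term $\sigma^\circ$ contains the atoms added on the coordinate axes and the shells beyond $Jl$. Since $2^jh_j^2$ decreases geometrically, (3.1) gives
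$$c_m(|x_m|^2+|x_m'|^2)\le Ch^2,\qquad\int|x|^2\,d|\sigma^\circ|\le Ch^2.$$

Define a positive definite matrix $\bar B$ and a vector-valued function $\phi$ by
$$\bar B^2=h^2I+\sum_mc_m\big(x_mx_m^\top+x_m'x_m'^\top\big),\qquad\phi(x)=\big(h^{-|\gamma|}x^\gamma\bar B^{-1}x\big)_{1\le|\gamma|\le k-1}.$$
Put $v_m=c_m(\phi(x_m)-\phi(x_m'))$. On $\{|x|\le Kh\}$ we have $|\phi(x)|\le Ch^{-1}|x|\,|\bar B^{-1}x|$. Taking a trace shows that $\sum_mc_m(|\bar B^{-1}x_m|^2+|\bar B^{-1}x_m'|^2)\le r$. Therefore, for every initial state,
$$\sum_m|v_m|^2\le C,\qquad\Big|\int\phi\,d\sigma^\circ\Big|\le C.$$

Take $1+|\sum_{m\le i}\varepsilon_mv_m|^2$ as the score after $i$ signs. It can be computed from $\bar B^{-2}$. Property (S1) holds because $|v_m|\le C$, and (S2) follows from the inequalities of Doob and Khintchine in $L^4$. At the end we have
$$\Big|\bar B^{-1}\int x\,x^\gamma\,d\sigma\Big|\le C\sqrt{V'}\,h^{|\gamma|}. \tag{4.6}$$

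It remains to compare $B$ with $\bar B$. By construction,
$$\bar B^2\le\int xx^\top d(\widehat\nu_l+\check\nu+\widehat\nu_{l+1})=2B^2+\int xx^\top d\sigma.$$
Using (4.6) with $|\gamma|=1$, we obtain for every vector $v$
$$|\bar Bv|^2\le2|Bv|^2+C\sqrt{V'}\,h|v|\,|\bar Bv|.$$
Hence $|\bar Bv|^2\le4|Bv|^2+CV'h^2|v|^2\le CV'|Bv|^2$. It follows that $|B^{-1}\bar B|=|\bar BB^{-1}|\le C\sqrt{V'}$. Together with (4.6), this proves (4.5). ∎

Changing the Lévy measure in the direction $\sigma$ brings in the operator
$$L_\sigma g(\xi)=\int\big[g(\xi+x)-g(\xi)-x\cdot\nabla g(\xi)\big]\,\sigma(dx).$$
We split it into a part that can be integrated by parts and a negligible remainder.

**Lemma 4.5.** *Given the output of Lemma 4.4, one can compute at cost $C$ an $\mathbb R^r$-valued polynomial $Q(z)=\sum_{1\le|\gamma|\le k-1}Q_\gamma z^\gamma$ with $|BQ_\gamma|\le CV'h^{|\gamma|}$, such that*
$$L_\sigma g(\xi)=\int x\cdot\big[Q(\partial)g(\xi+x)-Q(\partial)g(\xi)\big]\,\rho_l(dx)+\mathcal Rg(\xi) \tag{4.7}$$
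*with the following property. On $C^{k+1}$ functions, both $\mathcal R$ and $\Delta L_\sigma$ have the form*
$$g\longmapsto V'\,\mathbb E\big[c\,s^{|\gamma|}\,\partial^\gamma g(\cdot+x)\big]. \tag{4.8}$$
*In each case $(c,\gamma,x)$ can be sampled at cost $C$, and satisfies $|c|\le C$, $2\le|\gamma|\le k+1$ and $|x|\le Kh$.*

*Proof.* Define
$$P(z)=\int x\sum_{j\ge1}\frac{(x\cdot z)^j}{(j+1)!}\,\sigma(dx),\qquad\mathsf A(z)=\int xx^\top\sum_{j\ge0}\frac{(x\cdot z)^j}{(j+1)!}\,\rho_l(dx).$$
Let $Q$ be the Taylor polynomial of $\mathsf A^{-1}P$ of degree $k-1$ at zero.

The series $B^{-1}\mathsf A(z)B^{-1}$ has constant term $I$. Since $\int|B^{-1}x|^2d\rho_l=r$, its coefficient of $z^\gamma$ has norm at most $Ch^{|\gamma|}$ for $|\gamma|\le k$. The same bound therefore holds for its inverse. Now
$$B\mathsf A^{-1}P=(B^{-1}\mathsf AB^{-1})^{-1}B^{-1}P,$$
so (4.5) gives the bound on $BQ_\gamma$. In particular $|Q_\gamma|\le CV'h^{|\gamma|-1}$.

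Define $\mathcal R$ by (4.7). For $g(\xi)=e^{z\cdot\xi}$, symmetry of $\mathsf A$ gives
$$\mathcal Rg(0)=z\cdot\big(P(z)-\mathsf A(z)Q(z)\big)=O(|z|^{k+1}).$$
As $\mathcal R$ commutes with translations, it annihilates polynomials of degree at most $k$.

Moreover, $\mathcal Rg(\xi)$ is a sum of at most $C$ terms $c'\partial^\gamma g(\xi+x)$, with $|\gamma|\le k-1$, $|x|\le Kh$ and $|c'|\le CV'2^{Jl}h^{|\gamma|}$. Subtract from $g$ its Taylor polynomial of degree $k$ at $\xi$. Each term becomes
$$c'\int_0^1\frac{(1-u)^{k-|\gamma|}}{(k-|\gamma|)!}\,(x\cdot\nabla)^{k+1-|\gamma|}\partial^\gamma g(\xi+ux)\,du.$$
Only derivatives of order $k+1$ remain. By (3.1), their coefficients are at most $CV'2^{Jl}h^{k+1}\le CV's^{k+1}$. Sampling $u$ and one of the resulting terms uniformly gives (4.8).

For $\Delta L_\sigma$, use the second-order Taylor remainder in the same way. By (4.4), its coefficients are at most $Ch^2\le Cs^2$. ∎

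**Lemma 4.6.** *The second term of (4.1) is the mean output of a simulation that is stable with constant $C$ and satisfies $|D|\le CsV(z_N)$.*

*Proof.* First run the simulation of Lemma 4.4. In Steps 1–3 we condition on its output.

*Step 1: an identity.* Let $\mathbb E_t$ refer to the level-$l$ scheme with measure $\rho^t$. Given the grid, write $\psi_l(y_N)=\Phi(\xi_1,\dots,\xi_N)$. A subscript $i$ on an operator means that it acts on $\xi_i$.

Given the $\nu^l$ component, the $\xi_i$ are independent shifted compound Poisson variables. Differentiating their laws in $t$ gives
$$U_l(\rho^0)-U_l(\rho^1)=\int_0^1\mathbb E_t\sum_i\tau_i\,(L_{\rho^0-\rho^1})_i\Phi\,dt.$$
To justify the interchanges here and below, fix $l$. All derivatives of $\Phi$ that occur are bounded by an $l$-dependent multiple of $\prod_iC(1+|\xi_i|)^{k+1}$. This product has all moments, uniformly in $t$ and in the empirical measures. Indeed, the $\xi_i$ have bounded conditional moments and $N$ has all exponential moments.

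By (4.4), replacing $\rho^0-\rho^1$ by $\sigma$ in the operator does not change the unconditional mean.

Let $S_i$ be the compensated increment of the $t\rho_l$ component in step $i$. The Poisson identity $\mathbb E[(\mathsf P-\lambda)g(\mathsf P)]=\lambda\,\mathbb E[g(\mathsf P+1)-g(\mathsf P)]$, familiar from [5], can be applied to each atom. With (4.7), it gives
$$\mathbb E_t\sum_i\tau_i(L_\sigma)_i\Phi=\mathbb E_t\sum_i\big\{t^{-1}S_i\cdot Q(\partial_i)\Phi+\tau_i\mathcal R_i\Phi\big\}.$$
We use this for $t>\Delta$. It therefore suffices to estimate
$$\int_0^\Delta\mathbb E_t\sum_i\tau_i(L_\sigma)_i\Phi\,dt+\int_\Delta^1\mathbb E_t\sum_i\tau_i\mathcal R_i\Phi\,dt+\int_\Delta^1\mathbb E_t\sum_iS_i\cdot Q(\partial_i)\Phi\,\frac{dt}t.$$

Choose one of the three integrals uniformly at random. For either of the first two, sample $t$ uniformly on its range and use (4.8). Also sample $u$ uniformly on $(0,n]$, and replace $\sum_i\tau_i(\cdot)_i$ by $n(\cdot)_{i(u)}$, where step $i(u)$ contains time $u$. For the third integral, sample $t$ with density $(t\,l\log2)^{-1}$.

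After including the sampling weights, the unbiased estimator has the form
$$V'\sum_i\ \sum_{1\le|\gamma|\le k+1}c_{i,\gamma}\,s^{|\gamma|}\,\partial_i^\gamma\Phi. \tag{4.9}$$
By Lemma 4.5, the vectors $c_i=(c_{i,\gamma})_\gamma$ fall under one of two cases.

- **(a)** We have $c_i=0$ for $i\ne i(u)$, and $|c_{i(u)}|\le C$. The argument $\xi_{i(u)}$ is shifted by the vector $x$ of (4.8).
- **(b)** We have $c_i=HB^{-1}S_i$, for a fixed matrix $H$ with $|H|\le Clh/s$.

*Step 2: a forward recursion.* We claim that there are vectors $R_i=(R_{i,\beta})_{1\le|\beta|\le k+1}$ such that, for every $g\in C^{k+1}$,
$$\sum_{j\le i}\sum_\gamma c_{j,\gamma}\,s^{|\gamma|}\,\partial_j^\gamma[g(y_i)]=\sum_\beta R_{i,\beta}\,s^{|\beta|}\,\partial^\beta g(y_i).$$
They satisfy $R_0=0$ and
$$R_i=M(y_{i-1},\xi_i)R_{i-1}+M'(y_{i-1})c_i. \tag{4.10}$$
Here $|M'|\le C$. The matrix $M(y,\xi)$ is a polynomial in $\xi$ of degree at most $k+1$, with coefficients bounded by $C$ and $M(y,0)=I$.

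To prove the claim, apply the induction hypothesis to $y\mapsto g(y+f_l(y)\xi_i)$. By the chain rule, the entries of $M$ are sums of products of at most $k+1$ components of
$$s^{|\beta|-1}\partial_y^\beta\big(y+f_l(y)\xi\big),\qquad1\le|\beta|\le k+1.$$
These are affine in $\xi$, with bounded coefficients by (3.2). The new term $j=i$ gives $M'$, whose entries are polynomials in the entries of $f_l$.

Thus (4.9) is computed with $C$ extra operations per step. By (3.2) for $\psi_l$, its absolute value is at most $CsV'|R_N|$.

*Step 3: the conditions (4.3).* Put $W_i=(1+|R_i|^2)^{1/2}$. If an atom $x$ of $t\rho_l$ has a count of mean $\lambda$, then $|B^{-1}x|\le K$ and $\lambda|B^{-1}x|^2\le r$. Hence $|B^{-1}S_i|\le C\zeta_i$. With (3.4) and (4.10), this proves the first condition.

For the second, consider case (b), or case (a) after step $i(u)$. Given the past, $\xi_i$ and $c_i$ are increments of Lévy processes to which (3.6) applies, up to a stopping time at most $\Delta$. Their conditional means are $O(\Delta)$, and so are their conditional moments of each order $p\ge2$. By (4.10),
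$$\big|\mathbb E[R_i-R_{i-1}\mid z_{i-1}]\big|\le C\Delta W_{i-1},$$
$$\mathbb E\big[|R_i-R_{i-1}|^p\mid z_{i-1}\big]\le C\Delta W_{i-1}^p\qquad(2\le p\le8).$$
Taylor's formula for $(1+|R|^2)^4$ then gives $\mathbb E[W_i^8\mid z_{i-1}]\le e^{C\Delta}W_{i-1}^8$.

Count steps from the starting state $z$. The process $e^{-C\Delta i}W_i^8$, stopped at $N$, is a non-negative supermartingale. Its supremum $\mathsf S$ satisfies $\mathbb P_z(\mathsf S>v)\le W(z)^8/v$, so $\mathbb E_z\mathsf S^{3/4}\le4W(z)^6$. Hölder's inequality and (3.5) yield
$$\mathbb E_z\max_iW_i^4\le\mathbb E_z\big[e^{C\Delta N/2}\mathsf S^{1/2}\big]\le CW(z)^4.$$
In case (a), $W_i=1$ before step $i(u)$ and $W_{i(u)}\le C$. The bound therefore holds from earlier states too.

*Step 4: conclusion.* Apply Lemma 4.2 to the path, and give it the score $V'w_iW_i$. Property (S1) holds in both parts of the combined simulation. Property (S2) follows by conditioning on the end of the first part. The weighted output is at most $CsV'w_NW_N$ in absolute value. ∎

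**Proposition 4.1.** *There is a constant $C_*$ such that, for every $l\ge1$, one can generate a random variable $D_l$ with*
$$\mathbb ED_l=\mathcal L_{l+1}-\mathcal L_l,\qquad|D_l|\le C_*s_l\quad\text{almost surely}.$$
*For every $a\ge1$, its cost has $L^a$ norm at most $Cl2^l$.*

*Proof.* Apply Algorithm 1 to the simulations of Lemmas 4.3 and 4.6, and add the outputs. Their empirical measures contain $O(l2^l)$ points, and the paths need only $O(1)$ further memory. Lemma 4.1 therefore applies with $c=Cl2^l$. ∎

## 5. Overall Methodology

Suppose that $a\alpha(1-1/q)<1$. Choose $\kappa>a$ and then $\eta$ with
$$\kappa(1-1/q)<\eta<1/\alpha. \tag{5.1}$$
Choose $l_{\min}\ge1$ such that $C_*\sum_{l\ge l_{\min}}s_l\le K^{-n}/2$. These constants depend only on known quantities.

We use the single-term randomization of [19]. The almost sure bounds of Proposition 4.1 let us shift each level difference so that it is non-negative.

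> **Algorithm 2: Positive unbiased estimator of $\mathcal L(\theta)$**
>
> 1. Generate $\rho_{l_{\min}}$ and one Euler path at level $l_{\min}$. Set $Z_0=\psi_{l_{\min}}(y_N)$.
> 2. Draw a level $L\ge l_{\min}$ with probabilities $p_l\propto2^{-\kappa l}$.
> 3. Generate $D_L$ as in Proposition 4.1.
> 4. Return
> $$Z=Z_0-C_*\sum_{l\ge l_{\min}}s_l+\frac{D_L+C_*s_L}{p_L}.$$

## 6. Main Theoretical Results

### 6.1 The Upper Bound

**Theorem 6.1.** *Suppose that Assumptions 2.1 and 2.2 hold, in the setting of Section 2.3. Let $a\in[1,\infty)$ and $q\in(1,\infty]$ satisfy $a\alpha(1-1/q)<1$. Then, for every $\theta$, the output and cost of Algorithm 2 satisfy*
$$\mathbb EZ=\mathcal L(\theta),\qquad Z\ge\tfrac12K^{-n}\ \text{almost surely},\qquad\|Z\|_q+\|\mathsf C\|_a\le C.$$
*The constant depends only on $K,\alpha,a,q,n,d,r$.*

*Proof.* The last term of $Z$ is non-negative and $Z_0\ge K^{-n}$, which gives the lower bound. By Proposition 4.1 and Lemma 3.1,
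$$\mathbb EZ=\mathcal L_{l_{\min}}+\sum_{l\ge l_{\min}}(\mathcal L_{l+1}-\mathcal L_l)=\mathcal L.$$
The last term of $Z$ is at most $2C_*s_L/p_L$. For finite $q$, its $q$th moment is at most $C\sum_l2^{-l(\eta q-\kappa(q-1))}$, which is finite by (5.1). For $q=\infty$ it is bounded, because $\kappa<\eta$. Finally,
$$\mathbb E\mathsf C^a\le C+C\sum_l2^{-\kappa l}(l2^l)^a<\infty.\qquad∎$$

### 6.2 The Lower Bound

The notation of Sections 3–5 is not used in this subsection. For a function $g$ on $[0,1]$, an integer $m\ge1$ and $\Lambda\ge m$, write
$$\nabla_\Lambda^mg=\sum_{i=0}^m(-1)^{m-i}\binom mi\,g(i/\Lambda).$$

**Lemma 6.1.** *Let $a\ge1$, $q\in(1,\infty]$ and $0<\eta<a(1-1/q)$, and let $m>\eta$ be an integer. A randomized procedure makes $\mathsf N$ requests and returns $Z$. Each request uses at most one toss of a coin of bias $p$, and the law of all other randomness does not depend on $p$. Suppose that, for some $M\ge1$ and all $p\in[0,1]$, we have $\|Z\|_q\le M$ and $\mathbb E_p\mathsf N^a\le M$. Then $g(p)=\mathbb E_pZ$ satisfies*
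$$|\nabla_\Lambda^mg|\le C(a,q,\eta,m)\,M^2\Lambda^{-\eta}.$$

*Proof.* Put $n_i=2^i$. Let $A_1=\{\mathsf N\le2\}$, and $A_i=\{n_{i-1}<\mathsf N\le n_i\}$ for $i\ge2$. Then $\mathbb P_p(A_i)\le M(2/n_i)^a$. Write $g=\sum_ig_i$ with $g_i(p)=\mathbb E_p[Z\mathbb I_{A_i}]$. By Hölder's inequality,
$$\sup_{[0,1]}|g_i|\le CM^2n_i^{-\eta}. \tag{6.1}$$

Make the first $n_i$ tosses in advance, and let $H$ be the number of heads. The variable $Z\mathbb I_{A_i}$ depends on no later toss. Thus $g_i$ is the polynomial
$$g_i(z)=\mathbb E_{1/n_i}\Big[Z\,\mathbb I_{A_i}\,(n_iz)^H\Big(\frac{1-z}{1-1/n_i}\Big)^{n_i-H}\Big].$$
For complex $z$ with $|z|\le2/n_i$, the product of the last two factors has modulus at most $4e^22^H$. Also $\mathbb E_{1/n_i}2^{uH}\le\exp(2^u)$ for every $u>0$.

Apply Hölder's inequality with exponents $q$, $a/\eta$ and $u$, where $1/u=1-1/q-\eta/a>0$. It gives $|g_i(z)|\le CM^2n_i^{-\eta}$ on this disc. By Cauchy's estimate,
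$$\sup_{[0,1/n_i]}|g_i^{(m)}|\le CM^2n_i^{m-\eta}. \tag{6.2}$$
Use (6.2) when $n_i\le\Lambda/m$, and (6.1) otherwise. This gives
$$|\nabla_\Lambda^mg|\le CM^2\Big(\Lambda^{-m}\sum_{n_i\le\Lambda/m}n_i^{m-\eta}+\sum_{n_i>\Lambda/m}n_i^{-\eta}\Big)\le CM^2\Lambda^{-\eta}.\qquad∎$$

**Theorem 6.2.** *Let $\Gamma\in(0,2)$, $a\in[1,\infty)$ and $q\in(1,\infty]$ satisfy $a\Gamma(1-1/q)\ge1$, and let $k\in\mathbb N$. Take $n=d=1$, $r=2$, $y_0=0$, $b=0$ and $f\equiv(1,0)$. There are a $1$-Lipschitz function $G:\mathbb R\to[1/4,3/4]$ and symmetric Lévy measures $\nu_{\mathbf p}$ on the unit disc, indexed by $\mathbf p\in[0,1]^{\mathbb N}$, with the following properties.*

1. *Each $\nu_{\mathbf p}$ has index $\Gamma$, and $Y_1$ has a density. Assumption 2.2 holds for every $\alpha\in(\Gamma,2)$, with a constant independent of $\mathbf p$.*
2. *On every annulus centred at the origin, the moments of $\nu_{\mathbf p}$ of degrees $0,\dots,k$ do not depend on $\mathbf p$.*
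3. *Suppose that an algorithm returns an unbiased estimator $Z$ of $\mathbb E_{\mathbf p}G(Y_1)$ for every $\mathbf p$. Then, for some $\mathbf p$, either $\|Z\|_q=\infty$ or $\mathbb E_{\mathbf p}\mathsf N^a=\infty$. This holds even if the algorithm knows everything about the family except $\mathbf p$.*

*Proof.* At a sparse sequence of scales, the first coordinate of a jump will lie on a lattice. The likelihood will be sensitive to very rare jumps to odd lattice points.

*Step 1: the scales.* Fix an integer $m>1/\Gamma$. For $j\ge1$ put
$$\epsilon_j=\frac{1-\Gamma/2}{j+1},\qquad\eta_j=\frac{1-\epsilon_j/2}{\Gamma}.$$
Since $\eta_j<1/\Gamma\le a(1-1/q)$, Lemma 6.1 applies with $\eta_j$. Call its constant $C_j$.

We choose integers $l_j\ge l_{j-1}+3$ inductively, starting from $l_0=-1$. Define
$$\delta_l=2^{-(l+1)(1-\epsilon_j)/\Gamma}\quad(l_{j-1}<l\le l_j),\qquad\Lambda_j=2^{l_j-1}.$$
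Let $u_0=1$, and let $u_j$ be the largest integer power of two not exceeding $\delta_{l_j}/(k+1)$. Take $l_j$ so large that $\Lambda_j\ge m$, $u_j\le u_{j-1}/2$, and
$$\frac{\pi^2\Lambda_j\delta_{l_j}^2}{2u_{j-1}^2}\le2^{-j},\qquad(2e)^{-j}u_j\ge j\big(C_j\Lambda_j^{-\eta_j}+\Lambda_j^{-m}\big). \tag{6.3}$$
This is possible because $u_j$ and $\delta_{l_j}$ are of order $\Lambda_j^{-(1-\epsilon_j)/\Gamma}$, and
$$\tfrac12<(1-\epsilon_j)/\Gamma<\eta_j<m.$$

*Step 2: the measures.* The radius $|x|$ has mass one spread uniformly on $[\delta_0,1)$. For $l\ge1$, it has mass $2^{l-1}$ spread uniformly on shell $l$, that is, on $[\delta_l,\delta_{l-1})$. Given the radius, choose the first coordinate $x_1$ as follows.

- In shell $l_j$, toss a coin of bias $p_j$. Let $I$ be $\mathrm{Binomial}(k+1,1/2)$, conditioned to be odd after heads and even after tails. Set $x_1=\pm u_jI$ with a fair sign.
- In shell $l_j-1$, take $x_1$ uniform on $[-u_j,u_j]$ with probability $2/\Lambda_j$. These jumps have total intensity one.
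- In all other cases set $x_1=0$.

Finally, set $x_2=\pm(|x|^2-x_1^2)^{1/2}$ with an independent fair sign.

The thresholds decrease strictly and $\delta_l=2^{-l/\Gamma+o(l)}$. Symmetry gives $F_0^l=0$. Almost surely, some jump of the second kind occurs before time one, so $Y_1$ has a density. This proves property 1.

The identity $\sum_i(-1)^i\binom{k+1}ii^v=0$ for $0\le v\le k$ shows that the moments of $I$ up to order $k$ do not depend on $p_j$. Given the radius, averaging a monomial of degree at most $k$ over the signs produces a polynomial in $I$ of degree at most $k$. This proves property 2.

*Step 3: the likelihood.* Put
$$G(y)=\frac12+\sum_{i\ge1}2^{-i-2}u_i\cos(\pi y/u_i).$$
It has the stated range and Lipschitz bound. The Lévy–Khintchine formula gives
$$\mathbb E_{\mathbf p}\cos(\pi Y_1/u_i)=\phi_i\exp\Big(-\sum_ja_{ij}(p_j)\Big),\qquad a_{ij}(p)=\Lambda_j\,\mathbb E_p\big[1-\cos(\pi u_jI/u_i)\big].$$
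The factor $\phi_i$ comes from the uniform jumps and does not depend on $\mathbf p$. Each $j\le i$ contributes $1$ to $-\log\phi_i$, and each $j>i$ contributes at most $\pi^24^{i-j}/6$. Hence $e^{-i-1}\le\phi_i\le1$.

If $j<i$, then $u_j/u_i$ is an even integer, so $a_{ij}=0$. Also $a_{jj}(p)=2\Lambda_jp$. If $j>i$, then $a_{ij}$ is affine with values in $[0,2^{-j}]$, by (6.3).

Fix all coordinates of $\mathbf p$ except $p_j=p$. The likelihood then has the form
$$g(p)=c\,e^{-2\Lambda_jp}+g_0(p),\qquad c\ge(2e)^{-j-2}u_j,\qquad|g_0^{(m)}|\le1.$$
Consequently,
$$|\nabla_{\Lambda_j}^mg|\ge(1-e^{-2})^m(2e)^{-j-2}u_j-\Lambda_j^{-m}. \tag{6.4}$$

*Step 4: the contradiction.* Suppose that an unbiased algorithm has $\|Z\|_q<\infty$ and $\mathbb E_{\mathbf p}\mathsf N^a<\infty$ for every $\mathbf p$. Each draw from a measure $\mu^l$ can be generated with at most one toss of one of the coins. The law of the remaining randomness does not depend on $\mathbf p$.

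For measurable $F\ge0$, the map $\mathbf p\mapsto\mathbb E_{\mathbf p}F(Z,\mathsf N)$ is lower semicontinuous in the product topology. To see this, replace $F$ by $F\wedge v$, and restrict to executions that make at most $v$ draws and use only the first $v$ coins. The expectation is then a polynomial in $p_1,\dots,p_v$, and it increases to the full expectation as $v\to\infty$. The sets
$$E_M=\{\mathbf p:\ \|Z\|_q\le M,\ \mathbb E_{\mathbf p}\mathsf N^a\le M\},\qquad M\in\mathbb N,$$
are therefore closed. For $q=\infty$, take $F=\mathbb I\{|Z|>M\}$ in this argument.

These sets cover the compact metrizable space $[0,1]^{\mathbb N}$. By Baire's theorem, some $E_M$ contains a non-empty open set that constrains only finitely many coordinates. Fix a point of that set. For every large $j$, we can vary $p_j$ over all of $[0,1]$ without leaving $E_M$.

Apply Lemma 6.1 to coin $j$. With (6.4) and (6.3), we obtain
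$$(1-e^{-2})^m(2e)^{-j-2}u_j\le M^2\big(C_j\Lambda_j^{-\eta_j}+\Lambda_j^{-m}\big)\le\frac{M^2}j(2e)^{-j}u_j.$$
This is false for large $j$, which proves property 3. ∎

If (1.1) holds, it also holds with $\Gamma$ replaced by some $\alpha\in(\Gamma,2)$. The two theorems and the discussion after Assumption 2.2 therefore prove the equivalence stated in the introduction.

### 6.3 Consequences for Inference

**Corollary 6.1.**

1. *Under Assumptions 2.1 and 2.2, for any $\alpha<2$, there is a positive unbiased likelihood estimator whose variance and expected cost are bounded uniformly in $\theta$. The invariant law of a pseudo-marginal chain that uses it has the exact posterior as its $\theta$-marginal.*
2. *Suppose in addition that $a\ge1$ and $a\alpha<1$, and that the prior can be sampled at unit cost. Then $\theta$ can be drawn exactly from its posterior at a cost with finite $a$th moment.*
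3. *Let $\Gamma\in(0,2)$, $a\ge1$ and $a\Gamma\ge1$. There is a family of models of index $\Gamma$, satisfying both assumptions for every $\alpha\in(\Gamma,2)$, on which every exact posterior sampler has $\mathbb E\mathsf N^a=\infty$ for some member.*

*Proof.* For part 1, take $a=1$ and $q=2$ in Theorem 6.1. Non-negativity and unbiasedness give the stated invariant law [1].

For part 2, take $q=\infty$, so that $K^{-n}/2\le Z\le C$. Propose $\theta$ from the prior and accept it with probability $Z/C$. The accepted value has the posterior law. The number of trials is geometric, and Minkowski's inequality bounds the total cost as in Lemma 4.1.

For part 3, use the family of Theorem 6.2 with $q=\infty$. Put the uniform prior on $\{0,1\}$, and take a binary observation with $G^{(1)}=G$ and $G^{(0)}=1-G$. The posterior probability of $\theta=1$ is $\mathbb E_{\mathbf p}G(Y_1)$. An exact posterior draw is a bounded unbiased estimator of this number, so Theorem 6.2 applies. ∎

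**Remark 6.1.**

1. The symmetric truncated stable measure of [20], truncated at one, satisfies Assumption 2.2 with $\alpha$ equal to its index. Under Assumption 2.1, part 1 of the corollary thus covers every index in $(0,2)$. Part 2 with $a=1$ covers the index $1/2$ used there.
2. Our constants grow rapidly with $n$ and the dimensions, and as the threshold is approached. We make no claim that Algorithm 2 is competitive in practice.
3. Theorem 6.2 is a worst-case statement for the access described in Section 2.3. It does not exclude better algorithms for a particular Lévy measure known in closed form.
4. If $\Gamma<1$ and there is a drift, Theorem 6.1 still applies with every $\alpha\in(1,2)$. We do not determine the exact threshold in that case.
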